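# Estimator selection with unknown variance: a square-root law for the confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M$ arbitrary estimators of the mean of a Gaussian vector with unknown variance $\sigma^2$, all computed from the same observation. Suppose that, with probability $1-\eta$, the smallest of their $M$ squared errors is at most $r$. We construct a selection rule with squared error of order $r+\sigma^2\log(1/\eta)$, provided this quantity is a small fraction of $n\sigma^2$. The rule fails with probability at most $\sqrt{M\eta}$, up to an arbitrarily small power of $\eta$. The square root is unavoidable: for a dimension-free error bound, no procedure improves on $\sqrt{M\eta}$ by more than a logarithmic factor, even with known variance. It follows that a moment of the oracle loss of order above two controls the truncated risk, while a moment of order below two does not.

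## 1. Introduction

We work in the Gaussian regression model
$$Y=\mu+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
where both $\mu\in\mathbb R^n$ and $\sigma>0$ are unknown. In linear regression $\mu=\mathbf X\beta_0$, and the design will play no role. We are given Borel maps $f_1,\dots,f_M:\mathbb R^n\to\mathbb R^n$, with $M\ge2$. They may be, for instance, Lasso fits on a data-dependent grid, greedy algorithms or local minimizers of non-convex criteria.

### 1.1. Statistical objective

We want to choose an index $\hat\jmath$ whose loss is comparable to the *oracle loss*
$$L_*(Y)=\min_{1\le j\le M}\|f_j(Y)-\mu\|^2 .$$
Giraud, Huet and Verzelen [11] address this problem with the procedure LinSelect of [3]. Their Proposition C.1 bounds the selected loss, with high probability, by a multiple of
$$\min_j\Big\{\|f_j(Y)-\mu\|^2+\min_{S}\Big(\|f_j(Y)-\Pi_Sf_j(Y)\|^2+[\Delta(S)\vee\dim S]\,\sigma^2\Big)\Big\}.\tag{1}$$
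Here $S$ ranges over a collection of linear spaces and $\Delta(S)$ is a complexity weight. The estimators are arbitrary, but (1) is useful only for those that lie near a simple space. The terms involving $S$ are also the origin of the sparse eigenvalue $\phi_*$ in the Lasso and group-Lasso bounds of [11].

We ask whether these terms can be deleted, and what it costs. They can be deleted if the rule may rerun the estimators on other inputs. The cost falls on the confidence level, and we determine its exact exponent.

### 1.2. Approaches

Earlier results are of three kinds.

1. **Structured candidates.** Least-squares and affine estimators can be selected or mixed on the same data, with known variance [4, 13, 17] or unknown variance [1, 3, 10]. Bellec and Zhang [5] treat Lipschitz estimators with known variance. Their argument uses second moments, and the remainder is polynomial in $M$.
2. **Approximating models.** The procedures of [2, 3] accept any estimator, but charge for its distance to a model and for the complexity of that model, as in (1).
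3. **Added noise.** When $\sigma$ is known, $Y$ can be split into two independent noisier copies [14, 16]. The benchmark is then the performance at a higher noise level, which may be much worse for a discontinuous estimator. When $\sigma$ is unknown the copies are dependent, and [12, 15] work with the conditional law of one given the other. Denoising with unknown variance is analyzed at the population level in [19].

The bound proved here needs no regularity and no approximating model, and it refers to the actual noise level. We do not know of an earlier determination of the optimal confidence level, even with known variance.

### 1.3. Why a square root?

Our rule checks whether a candidate is reproduced, with probability at least $1-\gamma$, on data that are partly resampled from its own fit. By Markov's inequality, the best candidate fails this check with probability at most about $\eta/\gamma$.

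The rule also validates the candidates on the part of the data that was resampled. A time-reversal argument shows that a wrong candidate passes the check and wins the validation with probability at most about $\gamma$. The sum $\eta/\gamma+M\gamma$ is smallest at $\gamma=\sqrt{\eta/M}$, where it equals $2\sqrt{M\eta}$.

### 1.4. Organization of the paper

Section 2 gives the lower bound, Section 3 defines the rule and Section 4 states its guarantees. Section 5 lists what remains open. Proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\varphi,\Phi$ are the standard normal density and distribution function. The letters $c,C$ denote positive constants, numerical unless stated otherwise.

## 2. Theoretical limits

### 2.1. Confidence is lost even with known variance

**Proposition 2.1.** *Let $n\ge3$, $M\ge2$, $0<\eta\le1/(2M)$ and $\sigma=1$. There are a finite set $H\subset\mathbb R^n$ and estimators $f_1,\dots,f_M$ with the following two properties.*

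1. *For each $\mu\in H$ there is a non-random index $j$ with $\mathbb P_\mu(f_j(Y)\ne\mu)\le\eta$.*
2. *Every estimator $\hat f$, randomized or not, satisfies*
$$\max_{\mu\in H}\ \mathbb P_\mu\big(\|\hat f-\mu\|^2\ge\log n\big)\ \ge\ \frac{\sqrt{M\eta}}{200\log(1/\eta)}.$$

In this example $L_*=0$ with probability at least $1-\eta$. Fix $M$ and $\eta$ and let $n$ grow. Then $\log n$ exceeds any error bound that does not depend on $n$, so no such bound can hold with a failure probability much below $\sqrt{M\eta}$. The estimator $\hat f$ need not be one of the candidates, so aggregation does not help.

### 2.2. What error bound can we expect?

A term of order $\sigma^2\log(1/\eta)$ is needed if the failure probability is to be a power of $\eta$. Take two constant estimators at distance $2\sigma x$. At one of these two means, any procedure errs by at least $\sigma x$ with probability at least $\Phi(-x)$.

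With unknown variance, the oracle loss must also be smaller than $n\sigma^2$. Take $f_1=0$, $f_2(y)=y$ and a large $\tau$. The data have the same law when $(\mu,\sigma)=(0,\tau)$ as when $\sigma=1$ and $\mu\sim\mathcal N(0,(\tau^2-1)I_n)$. In the first case $L_*=0$, so a good procedure stays near $0$. In the second case its loss is then of order $n\tau^2$, although $L_*\approx n$. The same confusion of signal with noise underlies the ultra-high-dimensional obstruction of [20] and [11, Proposition 2.2].

## 3. A generic selection scheme

The rule has two inputs: a level $\eta\in(0,1/M]$ and a small accuracy parameter $\alpha>0$. We set
$$T=\sqrt{\log(M/\eta)},\qquad \mathcal S=\{(1+\alpha)^m:\ m\in\mathbb Z\}.$$

### 3.1. Fitted parameters

For $\vartheta=(\theta,\tau)\in\mathbb R^n\times(0,\infty)$ and $y\in\mathbb R^n$, put $g_y(\vartheta)=(y-\theta)/\tau^2$. We compare parameters with the metric
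$$d_y(\vartheta,\vartheta')=\|g_y(\vartheta)-g_y(\vartheta')\|\ \vee\ \sqrt n\,\Big|\frac1\tau-\frac1{\tau'}\Big| .$$
Let $J(y)=\{j:f_j(y)\neq y\}$. Each $j\in J(y)$ gives a fitted parameter
$$\vartheta_j(y)=(f_j(y),\tau_j(y)),\qquad \tau_j(y)=\|y-f_j(y)\|/\sqrt n,$$
and we write $\mathcal L(y)=\{\vartheta_j(y):j\in J(y)\}$.

We have $\|g_y(\vartheta_j(y))\|=\sqrt n/\tau_j(y)$. Between two fitted parameters, the first term of $d_y$ is therefore the larger one, and expanding its square gives
$$D_{jk}(y):=d_y(\vartheta_j(y),\vartheta_k(y))=\|g_y(\vartheta_j(y))-g_y(\vartheta_k(y))\|=\frac{\|f_j(y)-f_k(y)\|}{\tau_j(y)\,\tau_k(y)}.\tag{2}$$

### 3.2. Partial resampling

Let $t>0$ and $U=Y+tZ$, where $Z$ is an independent standard Gaussian vector. If $Y\sim\mathcal N(\theta,\tau^2I_n)$, then $Z$ given $U=u$ has law $\mathcal N(a^t_u(\vartheta),\omega^2I_n)$, where
$$a^t_u(\vartheta)=\frac{t(u-\theta)}{\tau^2+t^2},\qquad \omega^2=\omega_t^2(\vartheta)=\frac{\tau^2}{\tau^2+t^2}.$$
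The law of $Y$ given $U=u$ is thus
$$Q^t_\vartheta(u)=\mathcal N\big(u-t\,a^t_u(\vartheta),\ t^2\omega^2I_n\big).$$
Starting from $y$, add the noise $tZ$ and then draw from $Q^t_\vartheta(y+tZ)$. The result has law
$$K^t_\vartheta(y)=\mathcal N\big(y-t\,a^t_y(\vartheta),\ t^2(\omega^2+\omega^4)I_n\big).$$
This is the Ornstein–Uhlenbeck kernel with correlation $\omega^2$ that preserves $\mathcal N(\theta,\tau^2I_n)$. In particular, it does not raise the noise level.

**Stability.** A parameter $\vartheta\in\mathcal L(y)$ is *$s$-stable at $y$* if, for both $t=s$ and $t=s/\alpha$,
$$K^t_\vartheta(y)\Big\{y':\ s\,d_y\big(\vartheta,\mathcal L(y')\big)>\alpha^2T\Big\}\le e^{-(1+\alpha)^2T^2/2}.\tag{3}$$
The distance to an empty list is $+\infty$.

### 3.3. The selection rule

Let $y$ be the observation. Every pair $j<k$ in $J(y)$ with $D_{jk}(y)>0$ plays a duel. Its *scale* is the largest $s\in\mathcal S$ with $sD_{jk}(y)\le\sqrt2\,T$.

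If exactly one of $\vartheta_j(y),\vartheta_k(y)$ is $s$-stable, it wins. Otherwise, set $\ell=s/\alpha$ and consider the following experiment.

1. Draw $Z\sim\mathcal N(0,I_n)$ and set $U=y+\ell Z$.
2. For $i=j,k$, independently given $U$, draw $Y_i^*\sim Q^\ell_{\vartheta_i(y)}(U)$.
3. Let $\vartheta_i^*$ be the element of $\mathcal L(Y_i^*)$ nearest to $\vartheta_i(y)$ for $d_y$, or $\vartheta_i(y)$ itself if this list is empty. Set $A_i=a^\ell_U(\vartheta_i^*)$.

Then $j$ wins if $\mathbb P(\|Z-A_j\|\le\|Z-A_k\|)\ge1/2$, and $k$ wins otherwise.

We select an index $\hat\jmath\in J(y)$ minimizing
$$\mathrm{Crit}(j)=\max\{D_{jk}(y):\ k\text{ beats }j\},\qquad\max\emptyset=0 .$$
Ties go to the smallest index, and $\hat\jmath=1$ if $J(y)$ is empty. The rule is a deterministic function of $y$.

The criterion is that of Birgé's T-estimators [6]. The experiment combines conditional data fission [12, 15] with a local form of the parametric bootstrap used by Efron [8] for covariance penalties.

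## 4. Risk bounds

### 4.1. The square-root law

Our main result is the following.

**Proposition 4.1.** *There is a numerical constant $\alpha_0>0$ with the following property. Let $0<\eta\le1/M$ and $10/T\le\alpha\le\alpha_0$, and let $f_1,\dots,f_M$ be any Borel estimators. Assume that $\mu$, $\sigma$ and $r\ge0$ satisfy*
$$\mathbb P\big(L_*(Y)>r\big)\le\eta\qquad\text{and}\qquad \sqrt r+\sigma T\le\frac{\alpha^4}{16}\,\sigma\sqrt n.\tag{4}$$
*Then, with probability at least $1-36\sqrt{M\eta}\,(M/\eta)^{6\alpha}$,*
$$\|f_{\hat\jmath}(Y)-\mu\|\le13\,\alpha^{-4}\Big(\sqrt r+\sigma\sqrt{\log(M/\eta)}\Big)\qquad\text{and}\qquad \frac\sigma3\le\tau_{\hat\jmath}(Y)\le3\sigma .$$

The rule uses neither $\sigma$ nor $r$, and there is no restriction on $\|\mu\|/\sigma$. As in (1), the best index may depend on the data, so no single $f_j$ needs to be accurate with high probability.

Since $M\le1/\eta$, the failure probability is at most $36\sqrt M\,\eta^{1/2-12\alpha}$. By Proposition 2.1 this is optimal up to an arbitrarily small power of $\eta$, jointly in $M$ and $\eta$. That lower bound holds with known variance and a non-random best index. Hence neither an unknown variance nor a random best index changes the exponent.

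### 4.2. How many moments does the oracle need?

The square root halves the tail exponent of the loss. This gives a threshold for bounds in expectation. We truncate the loss at $n\sigma^2$, the order beyond which Section 2.2 shows that selection is impossible.

**Proposition 4.2.**

1. *Let $2<q'<q$ and $R\ge1$. There is a selection rule $\tilde\jmath$, depending on $(q,q',R)$ but not on $\sigma$, such that*
$$\mathbb E\big[L_*(Y)^q\big]^{1/q}\le R\sigma^2\quad\Longrightarrow\quad\mathbb E\big[\|f_{\tilde\jmath}(Y)-\mu\|^2\wedge n\sigma^2\big]\le C_{q,q'}\,M^{1/q'}R\,\sigma^2 .$$
2. *Let $1\le q<2$, $\sigma=1$ and $n\ge C$. There are two estimators $f_1,f_2$ and a finite set $H$ such that $\min_j\mathbb E_\mu\|f_j(Y)-\mu\|^{2q}\le C$ for all $\mu\in H$, while every estimator $\hat f$ satisfies*
$$\max_{\mu\in H}\mathbb E_\mu\big[\|\hat f-\mu\|^2\wedge n\big]\ge c\,\frac{(\log n)^{1-q/2}}{\log\log n}.$$

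Taking $q=1$ shows that, for arbitrary estimators, the oracle risk of [11, Section 1.3] cannot be matched up to a constant factor and an additive $C\sigma^2$.

### 4.3. Procedures tuned by the variance

Let $F(y,\tau)$ be any procedure that takes a noise level $\tau$ as input, such as the Lasso, the Dantzig selector, MC+ or a greedy method. Let $\bar\sigma$ be the power of two in $[\sigma,2\sigma)$, and suppose that $\|F(Y,\bar\sigma)-\mu\|^2\le r$ with probability $1-\eta/2$.

As candidates, take $F(y,\tau)$ for the $M\ge5$ largest powers of two $\tau\le4\|y\|/\sqrt n$. If $\|\mu\|\le2^{M-4}\sigma\sqrt n$, this grid contains $\bar\sigma$ whenever $\|Y\|\ge\sigma\sqrt n/2$ and $\|\varepsilon\|\le2\sigma\sqrt n$. These two inequalities fail with probability at most $2e^{-cn}$, which is below $\eta/2$ under the second condition in (4).

Proposition 4.1 then transfers the known-variance guarantee to the case of unknown variance. The size of the support of the estimator never enters, so no factor like $\phi_*$ appears.

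## 5. Extensions and open questions

The scheme of Section 3 is a theoretical benchmark. Its constants are large, and we have analyzed exact probabilities rather than Monte Carlo approximations.

Three questions remain open.

- The rule depends on $\eta$. We do not know whether one rule achieves the square-root law at all levels simultaneously.
- The lower bound concerns errors up to $\sigma^2\log n$. A better confidence level may be possible when a larger dimension-dependent remainder is allowed.
- Proposition 4.2 does not cover $q=2$.

## Appendix A. Proof of Proposition 4.1

We use three lemmas, proved in Section A.6. For $P=\mathcal N(m,v^2I_n)$ and $P'=\mathcal N(m',v'^2I_n)$, put
$$h(P,P')=\frac{\|m-m'\|}{v}+\sqrt n\,\Big|\frac{v'^2}{v^2}-1\Big| .$$

**Lemma A.1.** *Suppose that $h=h(P,P')\le x\le\sqrt n/2$. Then $\mathrm{KL}(P'\|P)\le h^2/2$. Moreover, $P(A)\le e^{-x^2/2}$ implies $P'(A)\le e^{-(x-h)^2/2}$.*

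**Lemma A.2.** *Let $0<\kappa\le1/8$ and $t>0$. Suppose that $t\|g_y(\vartheta)\|\le\kappa\sqrt n$ and $t/\tau\le\kappa$, and that the same holds for $\vartheta'$. Put $\delta=t\,d_y(\vartheta,\vartheta')$. For every $u$ with $\|u-y\|\le2t\sqrt n$:*

(i) $|t\,d_u(\vartheta,\vartheta')-\delta|\le4\kappa\delta$;

(ii) $\big\|a^t_u(\vartheta)-a^t_u(\vartheta')-t\,(g_y(\vartheta)-g_y(\vartheta'))\big\|\le5\kappa\delta$;

(iii) $h(Q^t_\vartheta(u),Q^t_{\vartheta'}(u))\le(1+C\kappa)\delta$ *and* $h(K^t_\vartheta(y),K^t_{\vartheta'}(y))\le(1+C\kappa)\delta/\sqrt2$.

**Lemma A.3.** *Let $\vartheta_0=(\mu,\sigma)$ and suppose that $\mathbb P(Y\in A)\le p\le1$. For any countable $\mathcal T\subset(0,\infty)$,*
$$\mathbb E\sup_{t\in\mathcal T}K^t_{\vartheta_0}(Y)(A)\le p\,(1+\log(1/p)).$$

Throughout, $\alpha_0$ is small enough for the numerical inequalities below. Then $T\ge10/\alpha$ and $\sqrt n\ge16T/\alpha^4$ are large. We will use
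$$\eta\,e^{T^2/2}=Me^{-T^2/2}=\sqrt{M\eta},\qquad M^2\le e^{T^2}.$$

### A.1. The best candidate is stable

Let $b=(\sqrt r+\sigma T)/\sigma^2$. By (4), $T\le\sigma b\le\alpha^4\sqrt n/16$. Define
$$G=\big\{y:\ L_*(y)\le r,\ \ \big|\|y-\mu\|-\sigma\sqrt n\big|\le2\sigma T\big\}.$$
Gaussian concentration gives $\mathbb P(Y\notin G)\le\eta+2e^{-(2T-1)^2/2}\le2\eta$.

For $y\in G$, let $j(y)$ be the first index attaining $L_*(y)$. Then $\sqrt n\,|\tau_{j(y)}(y)-\sigma|\le2\sigma^2b$, so $\tau_{j(y)}(y)\in[\sigma/2,2\sigma]$ and $j(y)\in J(y)$. Write $\bar\vartheta(y)=\vartheta_{j(y)}(y)$. The identity
$$g_y(\theta,\tau)-g_y(\vartheta_0)=\frac{\mu-\theta}{\tau^2}+(y-\mu)\Big(\frac1{\tau^2}-\frac1{\sigma^2}\Big)$$
yields
$$d_y\big(\bar\vartheta(y'),\vartheta_0\big)\le28\,b\qquad\text{for all }y,y'\in G.\tag{A.1}$$

Call $s\in\mathcal S$ *fine* if $sb\le\alpha^4T$. For a fine $s$, the number $\ell=s/\alpha$ is at most $\alpha^3\sigma$. We also have $2T/\alpha\le\alpha^3\sqrt n$, and $\|g_y(\vartheta_0)\|\le2\sqrt n/\sigma$ on $G$. So, for $y\in G$ and $t\in\{s,\ell\}$, Lemma A.2 applies with $\kappa=3\alpha^3$ to all parameters in the ball
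$$\{\vartheta:\ s\,d_y(\vartheta,\vartheta_0)\le2T\}.$$
Every use of that lemma below involves only parameters in this ball.

Let $G'$ be the set of $y\in G$ such that
$$K^t_{\vartheta_0}(y)(G^c)\le e^{-(1+2\alpha)^2T^2/2}\qquad\text{for all }t\in\mathcal S\cup\alpha^{-1}\mathcal S .$$
By Lemma A.3 and Markov's inequality,
$$\mathbb P(Y\notin G')\le2\eta+2\eta(1+T^2)e^{(1+2\alpha)^2T^2/2}\le4\sqrt{M\eta}\,e^{4\alpha T^2}.\tag{A.2}$$

Now take $y\in G'$, a fine $s$ and $t\in\{s,\ell\}$. By (A.1) and Lemma A.2(iii),
$$h\big(K^t_{\vartheta_0}(y),K^t_{\bar\vartheta(y)}(y)\big)\le28\alpha^3T\le\alpha T .$$
Lemma A.1 then gives $K^t_{\bar\vartheta(y)}(y)(G^c)\le e^{-(1+\alpha)^2T^2/2}$. For $y'\in G$, (A.1) gives $s\,d_y(\bar\vartheta(y),\bar\vartheta(y'))\le56\alpha^4T\le\alpha^2T$. Hence **$\bar\vartheta(y)$ is $s$-stable for every $y\in G'$ and every fine $s$.**

We now fix a fine $s$ and bound the probability of
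$$B_s=\{y\in G':\ j(y)\text{ loses a duel of scale }s\}.$$

### A.2. A reversible pair

Let $Z,\xi$ be standard Gaussian vectors, with $Y,Z,\xi$ independent. Put
$$U=Y+\ell Z,\qquad a(\vartheta)=a^\ell_U(\vartheta),\qquad\omega=\omega_\ell(\vartheta_0),\qquad W=\frac{Z-a(\vartheta_0)}{\omega}.$$
Then $U,W,\xi$ are independent, $W$ is standard Gaussian, and $Y=U-\ell(a(\vartheta_0)+\omega W)$.

Define $\rho$ by
$$1-\rho=\alpha^2\,\frac{\sigma^2+\ell^2}{\sigma^2+s^2}\in[\alpha^2,2\alpha^2],$$
and set
$$W'=\rho W+\sqrt{1-\rho^2}\,\xi,\qquad\xi'=\sqrt{1-\rho^2}\,W-\rho\,\xi,\qquad Y'=U-\ell\big(a(\vartheta_0)+\omega W'\big).$$
The pair $(W',\xi')$ is an orthogonal transform of $(W,\xi)$. Also, $(Y,Y')$ is Gaussian with coordinatewise correlation $1-\ell^2\omega^2(1-\rho)/\sigma^2=\sigma^2/(\sigma^2+s^2)$. This gives two facts.

**(F1)** $Y'$ has the law of $Y$, and its conditional law given $Y=y$ is $K^s_{\vartheta_0}(y)$.

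**(F2)** $\xi'$ is standard Gaussian and independent of $(U,Y')$.

### A.3. Some rare events

We adjoin two vectors $Y^*,Y^{**}$. For $1\le i\le M$, let $\mathbf P_i$ be the law under which, given $(Y,Z,\xi)$, they are independent with
$$Y^*\sim Q^\ell_{\vartheta_0}(U),\qquad Y^{**}\sim Q^\ell_{\vartheta_i(Y')}(U).$$
If $i\notin J(Y')$, we use $\vartheta_0$ in place of $\vartheta_i(Y')$.

Write $\mathrm{dir}(v)=v/\|v\|$, with $\mathrm{dir}(0)=0$, and put
$$e_i=\mathrm{dir}\big(a(\vartheta_i(Y'))-a(\vartheta_0)\big),$$
$$\mathcal V=\big\{\mathrm{dir}\big(a(\vartheta'')-a(\vartheta')\big):\ \vartheta'\in\mathcal L(Y^*),\ \vartheta''\in\mathcal L(Y^{**})\big\},$$
$$N_{i,s}=\big\{y':\ i\in J(y'),\ \ T\le s\,d_{y'}(\vartheta_i(y'),\vartheta_0)\le2T\big\}.$$
Let $E_i$ be the event that $Y'\in N_{i,s}$ and that some $e\in\mathcal V$ satisfies
$$\|e-e_i\|\le\alpha/2\qquad\text{and}\qquad\langle\xi',e\rangle\ge(1-3\alpha)T .$$

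On $E_i$, either $\langle\xi',e_i\rangle\ge(1-4\alpha)T$, or $\langle\xi',e-e_i\rangle\ge\alpha T$ for one of at most $M^2$ vectors $e-e_i$ of norm at most $\alpha/2$. Under $\mathbf P_i$, (F2) shows that $\xi'$ is independent of $(U,Y',Y^*,Y^{**})$. Therefore
$$\mathbf P_i(E_i)\le\big(e^{-(1-4\alpha)^2T^2/2}+M^2e^{-2T^2}\big)\,\mathbb P(Y\in N_{i,s})\le2e^{-T^2/2+4\alpha T^2}\,\mathbb P(Y\in N_{i,s}).\tag{A.3}$$

### A.4. A lost duel makes these events likely

Fix $y\in B_s$. Let $j=j(y)$, let $k$ be the first index beating it at scale $s$, and put $D=D_{jk}(y)$. Then
$$\sqrt2\,T/(1+\alpha)<sD\le\sqrt2\,T .$$
Since $\vartheta_j(y)$ is stable and loses, $\vartheta_k(y)$ is also stable, and the duel was decided by the experiment.

Condition on $Y=y$. Let $\mathbf P^y$ be the law under which $Y^*$ and $Y^{**}$ are the replicates $Y_j^*$ and $Y_k^*$ of that experiment, drawn independently of $\xi$. Define $\vartheta_j^*,\vartheta_k^*,A_j,A_k$ from them as in Section 3.3, and put $e=\mathrm{dir}(A_k-A_j)$. Consider five events.

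**(a)** $\|Z-A_k\|\le\|Z-A_j\|$. This has probability at least $1/2$, because $k$ won.

**(b)** $\|Z\|\le2\sqrt n$ and $\|Y'-y\|\le2\ell\sqrt n$. By (F1), $\mathbf E^y\|Y'-y\|^2\le3s^2n$. So (b) fails with probability at most $1/n+\alpha^2$.

**(c)** The lists $\mathcal L(Y^*)$ and $\mathcal L(Y^{**})$ are non-empty, and $s\,d_y(\vartheta_i^*,\vartheta_i(y))\le\alpha^2T$ for $i=j,k$. By (3) with $t=\ell$, this fails with probability at most $2e^{-T^2/2}$.

**(d)** Some $I\in J(Y')$ satisfies $s\,d_y(\vartheta_I(Y'),\vartheta_k(y))\le\alpha^2T$. We take the first such $I$. By (A.1) and Lemma A.2(iii),
$$h\big(K^s_{\vartheta_k(y)}(y),K^s_{\vartheta_0}(y)\big)\le(1+C\alpha^3)\,\frac{sD+28\alpha^4T}{\sqrt2}\le(1+\alpha/2)T .$$
By (3) with $t=s$, Lemma A.1 and (F1), this event fails with probability at most $e^{-\alpha^2T^2/8}$.

**(e)** $\langle\xi,e\rangle\le\alpha T$. Since $\xi$ is independent of $e$, this fails with probability at most $e^{-\alpha^2T^2/2}$.

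Let $\Omega$ be the intersection of the five events. As $\alpha T\ge10$, we have $\mathbf P^y(\Omega)\ge1/4$.

**The event $\Omega$ implies $E_I$.** Put $v=s\,(g_y(\vartheta_k(y))-g_y(\vartheta_j(y)))$, so that $\|v\|=sD$ by (2). Suppose that $\vartheta'$ and $\vartheta''$ lie within $d_y$-distance $\alpha^2T/s$ of $\vartheta_j(y)$ and $\vartheta_k(y)$ respectively. Then Lemma A.2(ii) gives
$$\big\|\alpha\big(a(\vartheta'')-a(\vartheta')\big)-v\big\|\le3\alpha^2T.\tag{A.4}$$
On $\Omega$, this applies to $(\vartheta_j^*,\vartheta_k^*)$ and to $(\vartheta_0,\vartheta_I(Y'))$. Hence $e\in\mathcal V$ and $\|e-e_I\|\le12\alpha^2\le\alpha/2$.

Next, $|s\,d_y(\vartheta_I(Y'),\vartheta_0)-sD|\le2\alpha^2T$. Lemma A.2(i), with $t=\ell$ and $u=Y'$, then shows that $Y'\in N_{I,s}$.

Finally, Lemma A.2(ii) gives $\alpha\|A_j-a(\vartheta_0)\|\le2\alpha^2T$, and (a) reads $\langle Z-A_j,e\rangle\ge\|A_k-A_j\|/2$. Using (A.4) and $\omega\le1$, we get
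$$\langle W,e\rangle\ge\frac{sD-7\alpha^2T}{2\alpha}\ge\frac{(1-\alpha-5\alpha^2)\,T}{\sqrt2\,\alpha}.$$
Since $\sqrt{1-\rho^2}\ge\sqrt2\,\alpha(1-\alpha^2)$, event (e) gives
$$\langle\xi',e\rangle\ge(1-2\alpha)T-\alpha T=(1-3\alpha)T .$$
Thus $E_I$ occurs.

**Change of measure.** Let $F$ be the intersection of (b) and (d). Given $Y=y$, both $F$ and $I$ depend only on $(Z,\xi)$. Define a law $\widetilde{\mathbf P}^y$ by drawing $(Y^*,Y^{**})$ as under $\mathbf P_I$ on $F$, and as under $\mathbf P^y$ outside $F$.

On $F$, we have $\ell\,d_y(\vartheta_j(y),\vartheta_0)\le\alpha T$ and $\ell\,d_y(\vartheta_k(y),\vartheta_I(Y'))\le\alpha T$. Lemma A.2(iii) bounds both values of $h$ by $2\alpha T$. Lemma A.1 and the chain rule therefore give
$$\mathrm{KL}\big(\mathbf P^y\,\|\,\widetilde{\mathbf P}^y\big)\le4\alpha^2T^2 .$$
By data processing, this divergence is at least $\mathbf P^y(\Omega)\log(1/\widetilde{\mathbf P}^y(\Omega))-\log2$. Since $\Omega\subset\bigcup_i(F\cap\{I=i\}\cap E_i)$, it follows that
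$$\frac1{16}\,e^{-16\alpha^2T^2}\le\widetilde{\mathbf P}^y(\Omega)\le\sum_{i=1}^M\mathbf P_i(E_i\mid Y=y).$$
Integrating over $y\in B_s$ and using (A.3), we obtain
$$\mathbb P(Y\in B_s)\le32\,e^{-T^2/2+5\alpha T^2}\sum_{i=1}^M\mathbb P(Y\in N_{i,s}).\tag{A.5}$$

### A.5. Conclusion

For each $i$, a point belongs to $N_{i,s}$ for at most $1+\log2/\log(1+\alpha)\le1/\alpha\le e^{\alpha T^2}$ values of $s\in\mathcal S$. We may therefore sum (A.5) over the infinitely many fine scales:
$$\mathbb P\Big(Y\in\bigcup_{s\text{ fine}}B_s\Big)\le32\sqrt{M\eta}\;e^{6\alpha T^2}.$$
With (A.2), this shows that $Y\in G'\setminus\bigcup_sB_s$ with the announced probability.

Take $y$ in this set, and put $j=j(y)$ and $D_0=2b/\alpha^4$. A duel with $D_{jk}(y)>D_0$ has a fine scale, so $j$ wins it. Hence $\mathrm{Crit}(\hat\jmath)\le\mathrm{Crit}(j)\le D_0$. If we had $D_{j\hat\jmath}(y)>D_0$, then $j$ would beat $\hat\jmath$ and $\mathrm{Crit}(\hat\jmath)$ would exceed $D_0$. So $D_{j\hat\jmath}(y)\le D_0$.

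In particular, $|1/\tau_{\hat\jmath}-1/\tau_j|\le D_0/\sqrt n\le1/(8\sigma)$, which gives $\tau_{\hat\jmath}\in[\sigma/3,3\sigma]$. By (2),
$$\|f_{\hat\jmath}(y)-\mu\|\le\sqrt r+6\sigma^2D_0\le13\,\alpha^{-4}(\sqrt r+\sigma T).\qquad\square$$

### A.6. Proof of the technical lemmas

**Proof of Lemma A.1.** Put $u=v'^2/v^2-1$, so that $|u|\le1/2$. We use the inequality $z-\log(1+z)\le z^2$, valid for $|z|\le1/2$. First,
$$\mathrm{KL}(P'\|P)=\frac{\|m-m'\|^2}{2v^2}+\frac n2\big(u-\log(1+u)\big)\le\frac{h^2}2 .$$

For the second claim, change the mean first and the variance afterwards. It is then enough to treat each change separately, with $h>0$. Let $\beta=x/h-1$ and $\Lambda=dP'/dP$.

For a change of mean, $\mathbb E_P\Lambda^{1+\beta}=e^{\beta(1+\beta)h^2/2}$. For a change of variance, $|\beta u|\le x/\sqrt n\le1/2$, and
$$\mathbb E_P\Lambda^{1+\beta}=(1+u)^{-\beta n/2}(1-\beta u)^{-n/2}\le e^{\beta(1+\beta)h^2/2}.$$
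In both cases, Hölder's inequality gives $P'(A)\le P(A)^{\beta/(1+\beta)}e^{\beta h^2/2}\le e^{-(x-h)^2/2}$. $\square$

**Proof of Lemma A.2.** Put $w=t^2/\tau^2$ and $w'=t^2/\tau'^2$. Then $w,w'\le\kappa^2$ and $\sqrt n\,|w-w'|\le2\kappa\delta$.

We have $t\,g_u(\vartheta)=t\,g_y(\vartheta)+w(u-y)/t$. So replacing $y$ by $u$ changes $t(g_y(\vartheta)-g_y(\vartheta'))$ by a vector of norm at most $4\kappa\delta$. This proves (i).

Next, $a^t_u(\vartheta)=t\,g_u(\vartheta)/(1+w)$ and $t\|g_u(\vartheta')\|\le\frac54\kappa\sqrt n$. Hence
$$\big\|a^t_u(\vartheta)-a^t_u(\vartheta')-t(g_u(\vartheta)-g_u(\vartheta'))\big\|\le\kappa^2(1+4\kappa)\delta+\tfrac54\kappa\sqrt n\,|w-w'|\le\kappa\delta,$$
and (ii) follows.

By (ii), the means of the two laws $Q$ differ by at most $(1+5\kappa)t\delta$, and so do the means of the two laws $K$. Since $\omega^2=1/(1+w)$, the standard deviations are $t(1+O(\kappa^2))$ for $Q$ and $\sqrt2\,t(1+O(\kappa^2))$ for $K$. In both cases the relative difference of the variances is at most $C|w-w'|\le C\kappa\delta/\sqrt n$. This proves (iii). $\square$

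**Proof of Lemma A.3.** This is Rota's argument [18]. Let $B$ be a Brownian motion in $\mathbb R^n$ independent of $Y$, and put $U_t=Y+B_{t^2}$. The process
$$X_t=Q^t_{\vartheta_0}(U_t)(A)=\mathbb P\big(Y\in A\mid U_{t'},\ t'\ge t\big)$$
is a reverse martingale with values in $[0,1]$ and mean at most $p$. Doob's inequality gives
$$\mathbb E\sup_{t\in\mathcal T}X_t\le\int_0^1\Big(1\wedge\frac pz\Big)dz=p\,(1+\log(1/p)).$$
It remains to note that $K^t_{\vartheta_0}(Y)(A)=\mathbb E[X_t\mid Y]$. $\square$

## Appendix B. Proof of Proposition 2.1

Let $\nu=\sqrt{M\eta}/(100\log(1/\eta))$, define $a$ by $\Phi(-a)=\nu/n$, and take $H=\{-a,a\}^n$. For $x\ge1$ we have $\Phi(-x)\ge\varphi(x)/(2x)$. Applied at $x=\sqrt{\log n}$, this shows that $a^2\ge\log n\ge1$.

**The lower bound.** If $\|\hat f-\mu\|<a$, then $\hat f$ and $\mu$ have the same sign vector. Under the uniform prior on $H$, the best guess for this vector is $\mathrm{sign}(Y)$. It is wrong with probability $1-(1-\nu/n)^n\ge\nu/2$. This proves the second property.

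**The estimators.** We use random parity checks, as in coding theory [9]. Let $m=\lfloor\log_2M\rfloor$ and $h_1,\dots,h_n\in\mathbb F_2^{m-1}$. Split $H$ into at most $2^m\le M$ classes according to the value of
$$\sum_{i:\,\mu_i<0}(1,h_i)\in\mathbb F_2^{m}.$$
Let $f_j(y)$ be the point of class $j$ nearest to $y$. Any remaining estimators are arbitrary.

Suppose that $\mu$ belongs to class $j$, and put $R_i=e^{-\mu_iY_i}$. If $f_j(Y)\ne\mu$, there is a non-empty set $S\subset\{1,\dots,n\}$ such that
$$|S|\text{ is even},\qquad\sum_{i\in S}h_i=0,\qquad\prod_{i\in S}R_i\ge1.\tag{B.1}$$
The $R_i$ are i.i.d. with a law that does not depend on $\mu\in H$. It therefore suffices to show that (B.1) has probability at most $\eta$ when the $h_i$ are independent and uniform.

For every real $u$, we have $\Phi(-a-u)=\int_u^\infty\varphi(a+z)\,dz\le\varphi(a)e^{-au}/a$. Thus, for all $t>0$,
$$\mathbb P(R_i\ge t)=\Phi\Big(-a-\frac{\log t}a\Big)\le\frac{2\nu}{nt}.$$
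In particular, $\mathbb P(\max_iR_i>1/\eta)\le2\nu\eta$. With $\delta=1/\log(1/\eta)\le1$, we also get
$$\mathbb E\big[R_i^{1+\delta}\mathbf 1_{R_i\le1/\eta}\big]\le\frac{2\nu(1+\delta)\eta^{-\delta}}{n\delta}\le\frac zn,\qquad z=4e\,\nu\log(1/\eta)\le0.11\sqrt{M\eta}.$$

A fixed non-empty $S$ satisfies $\sum_{i\in S}h_i=0$ with probability $2^{1-m}\le4/M$. By Markov's inequality and a union bound, the probability of (B.1) is at most
$$2\nu\eta+\frac4M\sum_{k\ge1}\binom n{2k}\Big(\frac zn\Big)^{2k}\le2\nu\eta+\frac4M(\cosh z-1)\le2\nu\eta+\frac{4z^2}M\le\eta.\qquad\square$$

## Appendix C. Proof of Proposition 4.2

### C.1. First part

Constants here depend on $q$ and $q'$. We combine confidence levels by intersecting confidence sets, a form of Lepski's method used in [7].

Fix $\alpha\le\alpha_0$ with $q(1/2-12\alpha)\ge q'/2$. Put $\eta_i=2^{-qi}$ and $r_i=2^iR\sigma^2$, so that $\mathbb P(L_*>r_i)\le\eta_i$ by Markov's inequality.

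Let $i_0$ be the smallest integer with $2^{i_0}\ge C_1M^{1/q'}$, and $i_1$ the largest with $2^{i_1}R\le c_1n$. If $i_1<i_0$, the claim holds for any rule, because of the truncation. Otherwise, for $C_1$ large and $c_1$ small, Proposition 4.1 applies to $(\eta_i,r_i)$ for all $i_0\le i\le i_1$. Let $\hat\jmath_i$ be the index selected at level $\eta_i$.

We have $\log(M/\eta_i)\le C2^i$. Hence the set
$$\mathcal C_i=\big\{(\theta,\tau):\ \|f_{\hat\jmath_i}(Y)-\theta\|^2\le C2^iR\tau^2,\ \ \tau/3\le\tau_{\hat\jmath_i}(Y)\le3\tau\big\}$$
contains $(\mu,\sigma)$ with probability at least $1-36\sqrt M\,2^{-q'i/2}$. Let $\hat\imath$ be the smallest $i\in[i_0,i_1]$ with $\mathcal C_i\cap\dots\cap\mathcal C_{i_1}\neq\emptyset$, or $i_1$ if there is none. Set $\tilde\jmath=\hat\jmath_{\hat\imath}$.

Suppose that $\mathcal C_i,\dots,\mathcal C_{i_1}$ all contain $(\mu,\sigma)$. Then $\hat\imath\le i$, and $\mathcal C_{\hat\imath}\cap\mathcal C_i$ contains some $(\theta,\tau)$, necessarily with $\tau\le9\sigma$. The triangle inequality gives $\|f_{\tilde\jmath}(Y)-\mu\|^2\le C2^iR\sigma^2$. So this bound fails with probability at most $C\sqrt M\,2^{-q'i/2}$.

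Since $n\le C2^{i_1}R$, $q'>2$ and $\sqrt M\le2^{q'i_0/2}$, we conclude that
$$\mathbb E\big[\|f_{\tilde\jmath}(Y)-\mu\|^2\wedge n\sigma^2\big]\le CR\sigma^2\Big(2^{i_0}+\sqrt M\sum_{i\ge i_0}2^{i(1-q'/2)}\Big)\le C\,M^{1/q'}R\sigma^2 .$$

### C.2. Second part

Use the construction of Appendix B with $M=2$ and $\eta=(\log n)^{-q}$. The lower bound on the risk follows from Proposition 2.1.

The two classes are the even and odd vertices of $H$, so $f_j(Y)$ differs from $a\,\mathrm{sign}(Y)$ in at most one coordinate. Let $N\sim\mathrm{Bin}(n,\nu/n)$ be the number of wrong signs in $Y$. For the class $j$ containing $\mu$,
$$\|f_j(Y)-\mu\|^2\le4a^2(N+1)\,\mathbf 1_{f_j(Y)\neq\mu}.$$
We have $(N+1)^2\le\frac92N(N-1)$ for $N\ge2$, and $\mathbb E[N(N-1)]\le\nu^2$. Also, $a^2\le2\log(n/\nu)\le C\log n$. Therefore
$$\mathbb E_\mu\|f_j(Y)-\mu\|^{2q}\le(4a^2)^q\Big(4\eta+\tfrac92\nu^2\Big)\le C(\log n)^q\,\eta=C.\qquad\square$$
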